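\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,enumitem}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\SC}{\mathbf{SC}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\red}{red}
\DeclareMathOperator{\diag}{diag}

\title{Deterministic Fully Dynamic Graph Coarsening\\ in Subpolynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Schur complement coarsens a graph onto a set of terminals while preserving effective resistances and the random-walk matrices behind graph embeddings. Static algorithms for it read the whole graph again whenever the terminals or the edges change. We give a deterministic data structure that processes edge insertions and deletions in $n^{o(1)}$ amortized time. Given any vertex set $S$, it returns in amortized time $|S|\,n^{o(1)}$ a $(1+o(1))$-approximate Schur complement onto a small superset of $S$. In particular, it maintains $(1+o(1))$-approximate all-pairs effective resistances in fully dynamic weighted graphs in subpolynomial time, against any adversary. The best published fully dynamic bound is $n^{2/3+o(1)}$, and a subpolynomial bound was recently obtained for insertions only. Both of those algorithms are randomized and assume an oblivious adversary.
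\end{abstract}

\section{Introduction}

Many computations on a large network concern only a few of its vertices. \citet{FGPSW20} proposed to coarsen the network onto these vertices before embedding it. They observed that the Schur complement is the right coarsening, because it preserves the relevant block of the matrix behind the limiting NetMF embedding \citep{QDMLWT18}. It also preserves effective resistances, which are proportional to the squared distances of the commute-time embedding.

Their algorithm takes nearly linear time in the size of the \emph{whole} graph. So do the algorithms that approximate the Schur complement spectrally \citep{KS16,DKPRS17}. This cost recurs for each new set of relevant vertices and after each change to the network. One would like to pay only for the vertices that are queried and the edges that change.

This is the dynamic Schur complement problem of \citet{DGGP19}, who obtained the first sublinear bounds on general graphs. \citet{CGHPS20} reached $n^{2/3+o(1)}$ time per operation for effective resistances. Recently, \citet{GKPZZ26a} obtained $n^{o(1)}$ time for graphs undergoing insertions only. They left deletions open, noting that interior point methods would require them. All three results are randomized and assume that the operations are fixed in advance. That assumption fails whenever an algorithm chooses its next update from the answers it has received.

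\subsection{Our Contributions}

We solve the fully dynamic problem without randomness.

\begin{theorem}\label{thm:main}
Fix a constant $c$. Let $G$ be a simple $n$-vertex graph with weights in $[n^{-c},n^c]$ that starts with $m$ edges and stays connected under edge insertions and deletions. Let $\eps\ge 2^{-(\log_2 n)^{0.01}}$. There is a deterministic data structure that supports these updates and the following query.
\begin{quote}
\textsc{Coarsen}$(S)$: return a graph $H$ with $|S|\,n^{o(1)}$ edges such that $S\subseteq V(H)\subseteq V(G)$ and
\[(1-\eps)\,\SC(G,V(H))\preceq L_H\preceq(1+\eps)\,\SC(G,V(H)).\]
\end{quote}
Preprocessing, $u$ updates and queries $S_1,S_2,\dots$ take $(m+u+\sum_i|S_i|)\,n^{o(1)}$ time in total.
\end{theorem}

Taking $|S|=2$ gives deterministic fully dynamic effective resistances, for which connectivity need not be assumed (Corollary~\ref{cor:emb}).

As in earlier work, we shrink the graph by a large factor $K$ and recurse. For this to be efficient, an update to one level must cause only $K^{o(1)}$ updates to the next, on average. We achieve this in four steps, none of which uses leverage scores.
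\begin{enumerate}[noitemsep]
\item We construct one family of short walks that approximates the Schur complement onto \emph{every} admissible terminal set. The edges of the approximation are the pieces obtained by cutting the walks at the terminals.
\item We add a few auxiliary terminals online, so that the piece containing any given step of any walk changes only polylogarithmically often.
\item We group the pieces into clusters that satisfy a Poincar\'e inequality in the \emph{current} graph. Each vertex ever joins only polylogarithmically many clusters. This step handles deletions.
\item We sparsify each cluster online. The total number of changes depends on the number of its terminals and not on the number of its pieces.
\end{enumerate}
The bounds are amortized, and the $o(1)$ terms decay very slowly. We make no claim about practical performance.

\subsection{Other Related Works}

The closest work is that of \citet{GKPZZ26a}. They identified the number of changes per level as the bottleneck and reduced it with auxiliary terminals, chosen to control the expected leverage-score mass of an insertion. Our auxiliary terminals serve the same purpose, with a combinatorial guarantee that holds for every request sequence. The recursion over levels follows \citet{CGHPS20}. Dynamic Schur complements with polynomial update times drive the flow algorithms of \citet{GLP21} and \citet{BGJLLPS22}. \citet{GKPZZ26b} treat dense partially dynamic graphs.

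\citet{BBPNSSS22} and \citet{PYZ26} maintain randomized \emph{edge} sparsifiers against adaptive adversaries. Like the latter, we repair vertices whose degrees drift. Their bounds are per edge update, which is too much here because one new terminal changes many edges.

Several other ingredients have known sources. Our walks are thinned by the recursion of \citet{INW94}, with the spectral analysis of \citet{RV05} and \citet{HPV21}. Repeatedly selecting overloaded vertices resembles the landmark selection of \citet{TZ01}. Our clusters combine decremental neighborhood covers \citep{Chu21} with the idea of embedding a fixed expander through a distance oracle \citep{CKPS23}. Appendix~\ref{app:static} signs edges by a trace method, as \citet{BL06} do. To evaluate the trace quickly, it joins walks whose endpoints share a prefix, in the style of \citet{BKW03} and \citet{LSY19}.

\section{Preliminaries}\label{sec:prelim}

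Graphs are undirected and may have parallel edges. We write $w_e$ for an edge weight, $w(v)$ for a weighted degree, and $L_G(f)=\sum_{e=uv}w_e(f(u)-f(v))^2$ for the Laplacian form. For a set $T$ of \emph{terminals}, the Schur complement $\SC(G,T)(x)$ is the minimum of $L_G(f)$ over all $f$ with $f|_T=x$. This operation is transitive and monotone in the order $\preceq$. We write $A\approx_\delta B$ for $(1-\delta)B\preceq A\preceq(1+\delta)B$, and $\osc_U(f)=\max_Uf-\min_Uf$. Arithmetic operations have unit cost.

Throughout, $n$ is the number of vertices of the original graph and is assumed large. We fix
\[
\lambda=\log_2n,\qquad \eps=2^{-\lceil\lambda^{0.01}\rceil},\qquad d=2^{\lceil\lambda^{0.1}\rceil},\qquad K=2^{\lceil\lambda^{0.2}\rceil}.
\]
It suffices to prove Theorem~\ref{thm:main} for this $\eps$. Each of $\lambda,1/\eps,d,K$ exceeds every fixed power of the previous one. The notation $\Ot$ hides powers of $\lambda$. All our objects have size $n^{O(1)}$, and $\Lambda=O(\lambda)$ is an integer that exceeds their binary logarithms by at least $2$.

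For a walk $\omega$, let $\partial f(\omega)$ be the value of $f$ at its end minus the value at its start, and let
\[
\mu(\omega)=\prod_{\text{steps }e}w_e\Big/\prod_{\text{interior visits }v}w(v).
\]
A \emph{$T$-excursion} is a walk of positive length with both ends in $T$ and no interior vertex in $T$.

\begin{fact}\label{fact:walk}
Let $G$ be connected and $T\neq\emptyset$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item The $(u,v)$ entry of $\SC(G,T)$ is $w(u)\mathbf 1[u=v]$ minus the $\mu$-weight of the $T$-excursions from $u$ to $v$. Hence $\SC(G,T)(x)=\frac12\sum_\omega\mu(\omega)\,\partial x(\omega)^2$, summed over $T$-excursions.
\item If a walk $\sigma$ has no interior vertex in $T$, then its occurrences inside $T$-excursions $\omega$, each counted with weight $\mu(\omega)$, have total weight $\mu(\sigma)$.
\end{enumerate}
\end{fact}
Part (a) is the Neumann series for the eliminated block. Part (b) holds because random walks from the two ends of $\sigma$ reach $T$ with probability one.

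\begin{fact}[see \citealp{HLW06}]\label{fact:exp}
For $\eta\in(0,1/2)$ there is $\Delta=\eta^{-O(1)}$ such that, for every $g$, one can construct in time $O(g\Delta)$ a $\Delta$-regular multigraph with loops on $g$ vertices whose walk matrix is within $\eta$ of $\mathbf 1\mathbf 1^\top/g$ in operator norm. We call it an $\eta$-expander.
\end{fact}

\begin{fact}[\citealp{CZ23}]\label{fact:apsp}
Given a small precision parameter $a$, one can deterministically maintain an unweighted graph on $n'$ vertices under edge insertions and deletions in amortized time $n'^{O(a)}$, and answer distance and path queries with approximation factor $(\log\log n')^{2^{O(1/a^3)}}$. A query takes time $2^{O(1/a)}\log n'\log\log n'$, plus time linear in the length of the path returned.
\end{fact}
We take $a=(\log\log\log n)^{-1/4}$ and pad the graph to at least $K$ vertices. The factor is then at most $\lambda$ and the amortized time is $n^{o(1)}$.

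The next lemma is the Rademacher--Menshov argument.

\begin{lemma}\label{lem:prefix}
Let $\|E\|\le\alpha$, and let $v_1,\dots,v_s$ be distinct columns of $E$. At most $s\,(\alpha(1+\log_2s)/\beta)^2$ rows $u$ satisfy $|\sum_{j\le i}E(u,v_j)|\ge\beta$ for some $i$.
\end{lemma}
\begin{proof}
Put $t=1+\log_2s$. Every prefix is a disjoint union of at most $t$ dyadic intervals $I$. So the squares of the largest prefix sums of the rows add up to at most $t\sum_I\|E\mathbf 1_I\|^2\le t^2\alpha^2s$.
\end{proof}

Finally, we need a static rounding routine. It is proved in Appendix~\ref{app:static}.

\begin{lemma}\label{lem:static}
Let $Y$ be an unweighted multigraph with $|Y|\le n^{O(1)}$ edges and degrees at most $D\le n^{O(1)}$. In deterministic time $|Y|\,n^{o(1)}$ one can find a subgraph $\widehat Y$ with at most $|Y|\,d/D$ edges, reweighted with weights in $[1,D]$, such that $\|L_{\widehat Y}-L_Y\|\le\eps^7D$.
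\end{lemma}

\section{Graph Coarsening Algorithms}\label{sec:alg}

This section constructs one level of the data structure.

\begin{theorem}\label{thm:level}
Let $G$ be connected, with $m\le n^3$ edges and weights in $[1,W]$, where $\log W=O(\lambda^2)$. Let $k$ be a positive integer with $\lambda^2m/K\le k\le n^3$. Consider at most $k$ operations, each of which requests a vertex, deletes an edge, or inserts an edge with weight in $[1,W]$. Inserted edges may have new endpoints, with at most $n$ vertices overall.

One can deterministically maintain a set $T$ containing the requested vertices, and a graph $H$ on $T$, such that $L_H\approx_{\eps^2}\SC(G',T)$ whenever the current graph $G'$ is connected. Counting its initial edges, $H$ undergoes at most $d^2k$ edge insertions and deletions. Its weights lie in $[n^{-O(1)},n^{O(1)}W]$. The total time is $(m+k)\,n^{o(1)}$.
\end{theorem}

We carry out the four steps of the outline and then combine them.

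\subsection{One Family of Walks for All Terminal Sets}

Take a maximum-weight spanning tree of $G$. Give each vertex a volume equal to its number of incident edges in $G$. Remove a centroid, that is, a vertex that leaves subtrees of at most half the volume, and recurse. Let $U(v)$ be the subtree whose centroid is $v$, and call $v$ an \emph{ancestor} of the vertices of $U(v)$.

Let $T_0$ consist of the first centroid and all $v$ with $\vol U(v)>K$. Then $|T_0|=O(1+\lambda m/K)=O(k)$. A set $T\supseteq T_0$ is \emph{closed} if it contains all ancestors of its members. For closed $T$,
\begin{equation}\label{eq:closed}
v\notin T\quad\Longrightarrow\quad U(v)\cap T=\emptyset.
\end{equation}

A \emph{state} consists of a closed set $T$ and a set of deleted edges of $G$, each with both ends in $T$. Let $G^-$ be $G$ without the deleted edges. We measure all errors against
\[
\En(f)=L_{G^-}(f)+\osc_{V(G)}(f)^2/n.
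\]
The \emph{pieces} of a walk are obtained by cutting it at every visit to $T$ and dropping the parts that are deleted edges. A \emph{block} is the subwalk between positions $a2^j$ and $(a+1)2^j$, for integers $a,j\ge0$. The walks in the next lemma may end with idle steps, which stay at one vertex.

\begin{lemma}\label{lem:walks}
In time $m\,n^{o(1)}$ one can compute $m\,n^{o(1)}$ walks $P$ of a common length $N=n^{o(1)}$, with weights $w_P\in[n^{-7},mW]$ that are powers of two, such that the following hold for every state and every $f$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Every piece has both ends in $T$ or has equal ends.
\item Let $X$ have an edge of weight $w_P$ between the ends of each piece of each $P$. Then
\[|L_X(f)-\SC(G^-,T)(f|_T)|\le\En(f)/K.\]
\item $\sum_Pw_P\sum_\beta\partial f(\beta)^2=\Ot(\En(f))$, where $\beta$ ranges over the blocks of $P$ that lie inside a piece.
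\end{enumerate}
\end{lemma}

We will describe an exponentially large family with these properties and thin it with the following lemma.

\begin{lemma}\label{lem:fool}
Consider a layered directed graph with $N=2^J$ layers of arcs. Let $\nu$ give each path $(e_1,\dots,e_N)$ the product of given nonnegative arc weights. One can compute a measure $\tilde\nu$ on these paths with the same arc marginals, with support size and running time at most $\eta^{-O(J)}$ times the number of arcs, such that
\[
\Big|\int\prod_{i=a}^b\varphi_i(e_i)\,\mathrm d(\tilde\nu-\nu)\Big|\le N\eta\,\|\varphi_a\|\,\|\varphi_b\|
\]
whenever $a<b$ and $|\varphi_i|\le1$ for $a<i<b$. The norms are taken in $L^2$ of the arc marginals.
\end{lemma}
\begin{proof}
Compute the arc marginals by dynamic programming. We build a measure for each dyadic interval of layers, starting from the exact measures on single layers.

To join two halves, consider a node between them. The incoming and outgoing subpaths have the same total weight there. Let $g$ be the larger of their numbers. The alias method \citep{Wal77} divides each side into $g$ cells of equal weight, each containing parts of at most two subpaths. Choose a pair of cells along a uniform edge of an $\eta$-expander, and then choose independently inside the two cells. This coupling has support $O(g\Delta)$ and preserves the measure on each half.

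Let $\delta_j$ be the best constant in place of $N\eta$ for intervals of $2^j$ layers, so $\delta_0=0$. Consider an interval of $2^{j+1}$ layers. If $a$ and $b$ are in the same half, the constant is $\delta_j$. Otherwise write the product as $F_1F_2$, with one factor for each half. Under both measures, $\|F_1\|\le\|\varphi_a\|$ and $\|F_2\|\le\|\varphi_b\|$. Let $\tilde F_i$ and $\bar F_i$ be the conditional means of $F_i$ given the middle node, under $\tilde\nu$ and $\nu$.

The $\nu$-integral is $\langle\bar F_1,\bar F_2\rangle$. By expansion and Cauchy--Schwarz, the $\tilde\nu$-integral is within $\eta\|\varphi_a\|\|\varphi_b\|$ of $\langle\tilde F_1,\tilde F_2\rangle$. A function of the middle node is a function of the adjacent arc. Testing against such functions gives $\|\tilde F_1-\bar F_1\|\le\delta_j\|\varphi_a\|$ and $\|\tilde F_2-\bar F_2\|\le\delta_j\|\varphi_b\|$. Thus $\delta_{j+1}\le2\delta_j+\eta$, and $\delta_J\le N\eta$.
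\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walks}]
The \emph{level} of $v\notin T_0$ is $\lfloor\log_2\vol U(v)\rfloor$. There are $h=1+\log_2K$ levels. The sets $U(v)$ of one level are disjoint, and a proper ancestor of $v$ has higher level or lies in $T_0$.

\emph{Step 1: an exact family.} In a weighted graph, an excursion can be trapped in a small set for a long time. We cut these parts out. A \emph{loop} at $v\notin T_0$ is a walk of positive length from $v$ to $v$ inside $U(v)$. It is \emph{primitive} if it has no interior visit to $v$. A \emph{strand} is a $T_0$-excursion or a primitive loop.

Suppose two loops within a walk share a position. If they have the same base, their union is a loop. Otherwise one base is a proper ancestor of the other, and the loop at the descendant lies strictly inside the other loop. So the maximal loops in the interior of a strand $\alpha$ are disjoint. Let $\red\alpha$ be the result of erasing them. Let $\nu$ be the image under $\red$ of the measure $\mu/2$ on all strands.

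Let $c_v$ be the effective conductance between $v$ and the complement of $U(v)$. It can be computed in $O(K^3)$ time. The primitive loops at $v$ have total weight $w(v)-c_v$. The preimages of a reduced strand are obtained by inserting an arbitrary sequence of primitive loops at each interior visit. Summing the geometric series gives
\begin{equation}\label{eq:nu}
\nu(\omega)=\frac12\prod_{\text{steps }e}w_e\Big/\prod_{\text{interior visits }v}c_v.
\end{equation}

Property (a) holds for all reduced strands by \eqref{eq:closed}. Let $q(\alpha)$ be the sum of $\partial f^2$ over the pieces of $\alpha$. Then $q(\alpha)=q(\red\alpha)+\sum_{\alpha'}q(\alpha')$, summed over the primitive loops that make up the erased loops. Indeed, a loop at a terminal is cut off from the rest of the walk, and any other loop contains no terminal by \eqref{eq:closed}. By induction, every $T_0$-excursion $\omega$ has $q(\omega)=\sum_\alpha q(\red\alpha)$, summed over all occurrences of strands in $\omega$. Fact~\ref{fact:walk} now gives
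\begin{equation}\label{eq:exact}
\int q\,\mathrm d\nu=\frac12\sum_{T_0\text{-excursions }\omega}\mu(\omega)q(\omega)=\SC(G^-,T)(f|_T).
\end{equation}
Each step of $\omega$ survives in exactly one $\red\alpha$. So the steps along an edge $e$ have total $\nu$-weight $w_e$. Also, the strands occurring in $\omega$ form at most $h+1$ families, each consisting of strands with no common step: $\omega$ itself, and the primitive loops of each level.

\emph{Step 2: variation.} Let $\var(\pi)$ be the maximum of $\sum_\sigma\partial f(\sigma)^2$ over collections of subwalks of $\pi$ with no common step. By \eqref{eq:closed}, each piece of $\red\alpha$ comes from a subwalk of $\alpha$ with no interior terminal. Therefore
\begin{equation}\label{eq:var}
\int\sum_{\text{pieces }\pi}\var(\pi)\,\mathrm d\nu\le(h+1)\sum_\pi\mu(\pi)\var(\pi),
\end{equation}
where the last sum is over $T$-excursions other than deleted edges.

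For any shift of the dyadic grid, a subwalk splits into blocks with at most two of each length. Apply Cauchy--Schwarz with weights $(j+1)^2$ and average over the shifts. This gives
\[
\var(\pi)\le4\sum_{j\ge0}(j+1)^22^{-j}\sum_{\sigma\subseteq\pi,\ |\sigma|=2^j}\partial f(\sigma)^2.
\]
Let $E_t$ be the sum of $\mu(\sigma)\partial f(\sigma)^2$ over walks of length $t$ that use no deleted edge. Clearly $E_t\le2mW\osc_{V(G)}(f)^2$. Let $Q$ be the transition matrix of the random walk that stays put instead of crossing a deleted edge. Since $1-x^t\le t(1-x)$ on $[-1,1]$,
\[
E_t\le2f^\top\diag(w(v))(I-Q^t)f\le2t\,L_{G^-}(f).
\]
Use this bound for $t\le n^2mW$ and the first bound for larger $t$. With Fact~\ref{fact:walk}(b), it follows that \eqref{eq:var} is $\Ot(\En(f))$.

\emph{Step 3: length.} Let $F_i$ be the set of vertices of level $i$, and let $V_i=T_0\cup F_i\cup F_{i+1}\cup\cdots$. For $v\in F_i$, let $b_v$ be the largest bottleneck weight of a path from $v$ out of $U(v)$. The vertices reachable from $v$ by edges heavier than $b_v$ lie in $U(v)$, and the cut around them shows $c_v\le Kb_v$.

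A maximum-weight spanning tree contains optimal bottleneck paths. So a tree path with at most $K$ edges, all of weight at least $b_v$, runs from $v$ through $U(v)$ to a tree neighbor of $U(v)$. That neighbor is a proper ancestor of $v$. These paths are edge-disjoint for different $v\in F_i$. By Cauchy--Schwarz,
\begin{equation}\label{eq:gap}
\sum_{v\in F_i}c_v\,y(v)^2\le K^2L_G(y)\qquad\text{whenever $y$ vanishes on $V_{i+1}$.}
\end{equation}

Call a $V_i$-excursion with both ends in $F_i$ a \emph{move} if it is not a loop. Let $A$ be the matrix of total $\mu$-weights of moves, and let $C=\diag(c_v)_{v\in F_i}$. The $F_i$-block of $\SC(G,V_i)$ is $C-A$. By \eqref{eq:gap}, the nonnegative symmetric matrix $C^{-1/2}AC^{-1/2}$ has norm at most $1-K^{-2}$. Hence the walks that consist of $t$ moves, with arbitrary loops between consecutive moves, have total weight
\[
\mathbf 1^\top A(C^{-1}A)^{t-1}\mathbf 1\le2mW(1-K^{-2})^t.
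\]
Suppose a strand contains no such walk, for any $i$. Then the interior of its reduction never has $t+1$ visits to $F_i$ without a visit to $V_{i+1}$ in between. So the reduction has length at most $(t+1)^h$. By Fact~\ref{fact:walk}(b), longer reduced strands have total $\nu$-weight at most $2h(h+1)mW(1-K^{-2})^t$.

Let $N=2^{O(\log^2K)}$ be the least power of two above $(K^3+1)^h$. Summing over $t\ge K^3$ gives $\sum_{|\omega|>N}\nu(\omega)|\omega|\le n^{-2}$. We discard these strands, which changes \eqref{eq:exact} by at most $\En(f)/n$. We pad the others to length $N$ with idle steps.

\emph{Step 4: thinning.} A reduced strand can be recognized step by step with little memory. At an interior vertex $x$, remember the base of the strand if it is a loop. Also remember which ancestors $v\notin T_0$ of $x$, including $x$, have had an interior visit since the walk last entered $U(v)$. These vertices may not be visited next. There are at most $(h+1)2^h$ such records for each $x$. By \eqref{eq:nu}, $\nu$ is therefore a measure of the form in Lemma~\ref{lem:fool}, with at most $mK^2$ arcs per layer. Apply that lemma with $\eta=N^{-3}$. The support has size $m\,2^{O(\log^4K)}=m\,n^{o(1)}$.

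Let $g_a$ be the increment of $f$ at step $a$, set to zero on deleted edges. Then $\sum_a\|g_a\|^2\le L_{G^-}(f)$, and
\[
q=\sum_ag_a^2+2\sum_{a<b}g_ag_b\,\mathbf 1[\text{no terminal between steps $a$ and $b$}].
\]
So thinning changes $\int q$ by at most $N^2\eta L_{G^-}(f)\le\En(f)/N$. This gives (b).

For (c), fix $j$ and cut the walks also at all multiples of $2^j$. The resulting sum of squared increments dominates the contribution of the blocks of length $2^j$. Its $\nu$-integral is at most \eqref{eq:var}. It has the same form as $q$, so thinning changes it by at most $\En(f)/N$. Now sum over $j$.

Finally, write each weight in binary, drop the bits below $n^{-7}$, and keep one copy of the walk for each remaining bit. There are at most $n^4$ steps in total, so this changes $L_X(f)$ by at most $\En(f)/n$.
\end{proof}

\subsection{Auxiliary Terminals}

Requests can shorten a piece one step at a time, changing it up to $N$ times. We prevent this with a lemma about arbitrary sequences. The \emph{live part} of a sequence of vertices is its longest prefix that avoids $T$.

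\begin{lemma}\label{lem:stable}
Suppose we are given $M\le n^{O(1)}$ sequences, each of at most $N$ distinct vertices. Under $O(k)$ online requests, one can maintain a growing closed set $T$ of size $\Ot(k)$ that contains the requested vertices, such that each live part changes during only $\Ot(1)$ requests. The total time is $\Ot(MN^2+k)$.
\end{lemma}

\begin{proof}
We first describe a subroutine \textsc{Unload}$(B,\theta)$ for a set $B$ of sequences. A vertex is \emph{heavy} if it lies in more than $\theta$ live parts of $B$. Let $b_z$ be the number of heavy vertices in the live part of $z$. The sequence $z$ gives score $\frac1i+\dots+\frac1{b_z}$ to the $i$-th of them. While there is a heavy vertex, select one of largest total score and add it and its ancestors to $T$.

The scores given by $z$ sum to $b_z$, so the selected vertex has score greater than $\theta$. The potential $\sum_{z\in B}(1+\frac12+\dots+\frac1{b_z})$ drops by at least this score. Hence at most $\Lambda|B|/\theta$ vertices are selected. The heavy vertices of each live part change at most $N$ times, so the subroutine takes $\Ot(|B|N^2)$ time.

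Let $\tau=\Ot(k)$ be $4\Lambda$ times an upper bound on $|T_0|$ plus the number of requests. Put $\theta_j=4\Lambda^4M2^{-j}/\tau$. We keep lists $Z_0,Z_1,\dots$, which only grow, and a queue. Vertices enter $T$ one at a time, and each one \emph{hits} the sequences whose live part contains it. When a sequence $z$ has been hit $8\Lambda^5$ times while active in $Z_j$, it becomes inactive and $(z,j+1)$ enters the queue. Initially $T=T_0$, every $(z,0)$ is queued, and we run the loop of Algorithm~\ref{alg:request}.

\begin{algorithm}[H]
\caption{\textsc{Request}$(v)$}\label{alg:request}
Add $v$ and its ancestors to $T$\;
\While{the queue is not empty}{
Take $(z,j)$ from the queue and append $z$ to $Z_j$\;
Let $B$ be the last $2^a$ entries of $Z_j$, where $2^a$ is the largest power of two dividing $|Z_j|$\;
\textsc{Unload}$(B,\theta_j)$\;
Make $z$ active in $Z_j$\;
}
\end{algorithm}

At any moment, the active members of $Z_j$ are covered by at most $\Lambda$ sets $B$ on which \textsc{Unload} has finished. So each new terminal hits at most $\Lambda\theta_j$ of them. As long as $|T|\le\tau$, this gives
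\[
|Z_{j+1}|\le\frac{\tau\Lambda\theta_j}{8\Lambda^5}=M2^{-j-1}.
\]
In particular, at most $\Lambda$ lists are used. The sets $B$ taken from $Z_j$ have total size at most $\Lambda|Z_j|$, so they select at most $\Lambda^2|Z_j|/\theta_j\le\tau/(4\Lambda^2)$ vertices. Counting ancestors and all lists, \textsc{Unload} adds at most $\tau/4$ terminals. The requests and $T_0$ account for at most $\tau/4$ more. Thus $|T|$ never reaches $\tau$.

The queue is empty between requests. So every request that changes the live part of $z$ hits $z$ while it is active, and this happens at most $8\Lambda^6$ times. Hits are found from the list of occurrences of each vertex, within the stated time.
\end{proof}

\subsection{Clusters That Survive Deletions}

Consider a hypergraph on $V(G)$ whose hyperedges may shrink over time. We maintain a growing set of \emph{discarded} hyperedges and a partition of the others into \emph{clusters}. Each cluster $C$ has a vertex set $V(C)$ that contains its hyperedges and never grows. These vertex sets may overlap. At any time the user may place a \emph{token} on a pair $(v,C)$ with $v\in V(C)$. The token disappears when $v$ leaves $V(C)$.

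\begin{lemma}\label{lem:cluster}
Let there be $M$ hyperedges of size at most $N+1$, let $s\ge1$ be an integer, and suppose that $p$ tokens are placed in total, with $M,sp\le n^{O(1)}$. In total time $(M+sp)\,n^{o(1)}$ one can maintain clusters with the following properties.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Each vertex and each hyperedge ever belongs to $\Ot(1)$ clusters.
\item At most $\Ot(sp)$ hyperedges are discarded.
\item After each update, for every $f$ there are numbers $a_C$ such that
\[
s\sum_{\text{tokens }(v,C)}(f(v)-a_C)^2\le\Ot(1)\sum_{\text{hyperedges }\beta}\osc_\beta(f)^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Start with one cluster. Distances in a cluster are measured in its vertex--hyperedge incidence graph.

\emph{Splitting.} Each vertex has a weight $\Phi_v$, initially $1$. Suppose that $u,u'\in V(C)$ are at distance more than $\lambda^3$. Let $B_0=\{u\}$, and obtain $B_i$ from $B_{i-1}$ by adding all hyperedges of $C$ that meet it. Stop at the first $i\ge1$ with $\Phi(B_i\setminus B_{i-1})\le\Phi(B_{i-1})/(10\Lambda)$. Run the same search from $u'$ in lockstep, and use the one that needs fewer hyperedges.

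Move the hyperedges that meet $B_{i-1}$ into a new cluster with vertex set $B_i$. The vertices of $B_{i-1}$ are \emph{moved}: they leave $V(C)$, and their weights are multiplied by $1-1/(10\Lambda)$. The vertices of $B_i\setminus B_{i-1}$ are \emph{duplicated}: they also stay in $V(C)$, and their weights double. The total weight does not increase, so it stays at most $n$.

We claim inductively that all weights are at least $0.9$. Both searches then stop within $O(\lambda^2)$ rounds, so they use disjoint sets of hyperedges. The new cluster therefore gets at most half the hyperedges of $C$. So each hyperedge, and each copy of a vertex, moves at most $\Lambda$ times. A vertex that was duplicated $t$ times has $\Phi_v\ge2^t\,0.9^{t+1}$. This proves the claim and shows $t=O(\lambda)$, which gives (a). The time for a split is charged to the hyperedges and vertices that move.

\emph{Demands.} Store the tokens of each cluster in an array indexed from $0$, filling any gap with the last token. Create $s$ \emph{demands} between any two tokens whose indices differ in one bit. A token has at most $s\Lambda$ demands at a time, and $\Ot(sp)$ demands are ever created.

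Let $a_C$ be the mean of $f$ on the longest prefix of the array whose length is a power of two. This prefix is a hypercube, whose Laplacian has spectral gap $2$. The remaining tokens are adjacent to distinct tokens of the prefix. Hence
\begin{equation}\label{eq:cube}
s\sum_{\text{tokens }(v,C)}(f(v)-a_C)^2\le2\sum_{\text{demands }uv}(f(u)-f(v))^2.
\end{equation}

\emph{Routing.} We route demands along paths, in layers $0,\dots,\Lambda$. Paths in the same layer share no hyperedge. Each layer runs Fact~\ref{fact:apsp} on the disjoint union of the incidence graphs of the clusters, without the hyperedges that the layer uses. An attempt to route a demand succeeds if the estimated distance is at most $\lambda^4$, and then yields a path of length at most $\lambda^5$. If it fails, the true distance exceeds $\lambda^3$.

New demands enter a queue. When a hyperedge shrinks, moves or is discarded, the paths through it are erased and their demands return to the queue. A demand taken from the queue is placed in the highest layer where it can be routed, or in a dummy layer $-1$ if there is none.

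Let $\mathcal D_j$ be the set of demands in layers at most $j$. Before taking the next demand from the queue, we restore the invariant $|\mathcal D_j|\le2^j$ for all $j\ge-1$. It always holds for $j=\Lambda$. While it is violated, take the largest $j$ with $|\mathcal D_{j-1}|>2^{j-1}$, so that $|\mathcal D_j|\le2^j$. Try to route each demand of $\mathcal D_{j-1}$ in layer $j$, and move the successful ones there.

If more than half of these attempts fail, discard all hyperedges used in layer $j$. There are at most $2^j\lambda^5$ of them. The ends of every failed demand are now at distance more than $\lambda^3$ in their cluster. Split clusters until every failed demand has lost one of its tokens, and then repair the arrays. More than $2^{j-2}$ demands failed, so at least $2^{j-2}/(s\Lambda)$ tokens disappear. Charging the discarded hyperedges to these tokens proves (b).

When the queue is empty and the invariant holds, every demand is routed. Each hyperedge lies on at most $\Lambda+1$ paths. Applying Cauchy--Schwarz along the paths in \eqref{eq:cube} proves (c).

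Finally, demands enter the queue $\Ot(sp+MN)$ times. Each round of attempts removes at least half of $\mathcal D_{j-1}$, and we charge the round to the demands removed. So there are $\Ot(N(sp+MN))$ oracle operations in total.
\end{proof}

\subsection{Online Rounding}

\begin{lemma}\label{lem:round}
Let $X$ be an initially empty unweighted multigraph undergoing $M\le n^{O(1)}$ edge insertions and any number of deletions, with $k'$ distinct endpoints overall. An isolated vertex may be \emph{retired}, after which it receives no edges. Let $\deg^+(v)$ count the edges inserted at $v$ so far. In total time $M\,n^{o(1)}$ one can maintain a graph $\widehat X$ with weights in $[1,M]$ that undergoes $\Ot(k'd/\eps^6)$ changes in total and satisfies, for all $x$,
\[
|L_{\widehat X}(x)-L_X(x)|\le\eps^5\sum_{v\text{ not retired}}\deg^+(v)\,x(v)^2.
\]
\end{lemma}

\begin{proof}
Give an edge $uv$ the \emph{class} $D$, where $D$ is the largest power of two not exceeding $\min(\deg^+(u),\deg^+(v))$ just after its insertion. We treat the $O(\lambda)$ classes separately. Suppose that class $D$ touches $k_D$ vertices. Then $k_D\le\min(k',2M/D)$. Charging each edge to the endpoint that attains the minimum shows that the class has at most $k_DD$ edges.

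Split each vertex online into copies that receive at most $D$ edges of the class each. There are at most $3k_D$ copies, and $v$ has at most $2\deg^+(v)/D$ of them. It now suffices to approximate the Laplacian of the split graph within $O(\lambda\eps^6D)$ in operator norm, keeping retired copies isolated.

We use the binary counter of \citet{BS80}. At the $t$-th insertion, let $2^a$ be the largest power of two dividing $t$. The surviving edges of the last $2^a$ insertions form a new \emph{bucket} $Y$, which replaces the smaller buckets. We compute $\widehat Y$ by Lemma~\ref{lem:static}. The degrees of $Y$ and $\widehat Y$ differ by at most $\eps^7D$, so their adjacency matrices differ by at most $2\eps^7D$ in norm. The output is the union of the graphs $\widehat Y$.

A deleted edge stays in its bucket as a \emph{ghost} until the bucket is replaced or an endpoint is removed. We remove a vertex from both $Y$ and $\widehat Y$ in three cases:
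\begin{enumerate}[label=(\roman*),noitemsep]
\item it is retired;
\item it has at least $\eps^6D$ ghosts in $Y$;
\item the difference between its degrees in $Y$ and $\widehat Y$ has changed by at least $\eps^6D$ since the bucket was built.
\end{enumerate}
Its edges in $Y$ that are not ghosts are then inserted again, as new insertions for the counter.

Once no rule applies, each bucket has error $O(\eps^6D)$. Indeed, the adjacency error is a principal submatrix of the original one, rule (iii) bounds the degree error, and rule (ii) bounds the Laplacian of the ghosts. There are $O(\lambda)$ buckets, so the error bound follows.

Rule (i) applies $\Ot(k_D)$ times. Each deletion creates one ghost, so rule (ii) applies at most $k_D/\eps^6$ times. By Lemma~\ref{lem:prefix} with $\alpha=2\eps^7D$ and $\beta=\eps^6D$, rule (iii) accounts at any time for at most half of the removals from any bucket. Each removal reinserts at most $D$ edges. So the counter reaches only $\Ot(k_DD/\eps^6)$, and the same bound holds for the total size of all buckets ever built. Lemma~\ref{lem:static} now gives the time and the number of changes.
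\end{proof}

\subsection{Combining the Four Steps}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
Compute the walks of Lemma~\ref{lem:walks}. For each step of each walk, form two sequences: the vertices after the step in forward order, and the vertices before it in backward order, with repetitions omitted. Maintain $T$ by Lemma~\ref{lem:stable}. The two live parts determine the piece containing the step. So each step lies in only $\Ot(1)$ different pieces over time.

\emph{Hyperedges.} For a block $\beta$ of length $2^j$, its \emph{window} extends it by $3\cdot2^j$ steps in each direction. If $\beta$ lies inside a piece, its hyperedge is the vertex set of the part of that piece within the window. Otherwise its hyperedge is empty. Hyperedges only shrink. A subwalk splits into $O(\lambda)$ blocks, and a step lies in $O(\lambda)$ windows. So Lemma~\ref{lem:walks}(c) gives
\begin{equation}\label{eq:osc}
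\sum_Pw_P\sum_{\text{blocks }\beta\text{ of }P}\osc_\beta(f)^2=\Ot(\En(f)).
\end{equation}
We ignore pieces with equal ends, and attach every other piece to a longest block $\beta$ inside it. The piece is shorter than $4|\beta|$, so both of its ends lie in the hyperedge of $\beta$. Each block has $\Ot(1)$ pieces attached to it over time.

\emph{The algorithm.} We treat the $\Ot(1)$ values $w$ of $w_P$ separately. Let $M$ be the number of blocks in walks of weight $w$. Run Lemma~\ref{lem:cluster} on their hyperedges once for each \emph{scale} $s=1,2,4,\dots,s_{\max}$, where $s_{\max}$ is the first scale with $s_{\max}\ge M/k$. Each cluster runs its own instance of Lemma~\ref{lem:round}.

A piece attached to $\beta$ is assigned to the largest scale at which $\beta$ is not discarded, and there to the cluster holding $\beta$. If $\beta$ is discarded at every scale, the piece goes directly into $H$ with weight $w$. The rest of $H$ consists of the outputs of the rounding instances, multiplied by $w$, and the edges inserted into the graph. Algorithm~\ref{alg:level} processes one operation. Its loop is also run at initialization.

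\begin{algorithm}[H]
\caption{\textsc{DynamicSchurComplement}}\label{alg:level}
\textsc{Request} the vertex, or both ends of the edge; new vertices are terminals\;
Update the inserted and deleted edges, the pieces and the hyperedges\;
\For{each weight $w$ and each scale $s$, from largest to smallest}{
\Repeat{nothing changes}{
Update each rounding instance to hold the pieces now assigned to its cluster $C$\;
Retire in that instance every vertex that has left $V(C)$\;
Place tokens so that each $v\in V(C)$ has $\lceil\eps\deg_C^+(v)/s\rceil$ tokens in $C$\;
}}
\end{algorithm}

\emph{Number of changes.} Let $p_s$ count the tokens placed at scale $s$, and let $I_s$ count the insertions into its rounding instances. Only terminals receive pieces, and by Lemma~\ref{lem:cluster}(a) there are $\Ot(k)$ terminal--cluster pairs over time. Hence $p_s\le\Ot(k)+2\eps I_s/s$.

Each block causes $\Ot(1)$ insertions at scale $s$. For $s<s_{\max}$, it causes none until it is discarded at scale $2s$. So $I_s=\Ot(sp_{2s})$ by Lemma~\ref{lem:cluster}(b), and therefore $p_s\le\Ot(k)+p_{2s}/2$. At the top scale, $I_s=\Ot(M)=\Ot(sk)$. By downward induction, $p_s=\Ot(k)$ for all $s$.

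In particular, only $\Ot(k)$ blocks are discarded at scale $1$, so $\Ot(k)$ pieces go directly into $H$. The rounding instances have $\Ot(k)$ endpoints in total, so they make $\Ot(kd/\eps^6)$ changes. Altogether there are at most $d^2k$ changes.

\emph{Accuracy.} Let $x$ be a vector on $T$, and let $f$ be its minimizing extension in $G'$. Since $G'$ is connected and its weights are at least $1$, we have $\osc_{V(G)}(f)^2\le nL_{G'}(f)$. Thus $\En(f)\le2\,\SC(G',T)(x)$.

Laplacians ignore constant shifts, so we may apply Lemma~\ref{lem:round} to $f-a_C$ in cluster $C$. The error at weight $w$ and scale $s$ is at most
\[
w\,\eps^5\sum_C\sum_{v\in V(C)}\deg^+_C(v)(f(v)-a_C)^2\le w\,\eps^4s\sum_{\text{tokens }(v,C)}(f(v)-a_C)^2.
\]
By Lemma~\ref{lem:cluster}(c) and \eqref{eq:osc}, these errors sum to $\Ot(\eps^4)\En(f)$. The inserted edges join terminals, so they contribute equally to $L_H$ and to $\SC(G',T)$. With Lemma~\ref{lem:walks}(b), the total error is at most $(\Ot(\eps^4)+1/K)\En(f)\le\eps^2\,\SC(G',T)(x)$.

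\emph{Time.} Each walk is recut $O(N)$ times, at cost $N^{O(1)}$ each. Moreover $M=m\,n^{o(1)}$, $I_s=\Ot(M)$ and $sp_s=\Ot(M+k)$. The four steps therefore take $(m+k)\,n^{o(1)}$ time. The range of the weights follows from Lemmas~\ref{lem:walks} and~\ref{lem:round}.
\end{proof}

\section{Guarantees for Graph Embeddings}\label{sec:emb}

We first stack the levels, and then read off the consequences for embeddings.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $m_0=2m$. If the number of edges ever exceeds $m_0$, we double $m_0$ and start over, charging the cost to the insertions. Define $k_i=\lceil\lambda^2m_i/K\rceil$ and $m_{i+1}=d^2k_i$, stopping at the first $\ell$ with $m_\ell\le K$. Before that point $m_{i+1}\le m_i/\sqrt K$, so $\ell=O(\lambda^{0.8})$.

Let $G_0=G$. Level $i<\ell$ runs Theorem~\ref{thm:level} on $G_i$ with $k=k_i$, and its output is $G_{i+1}$. Then $G_i$ has at most $m_i$ edges. Its weights lie between $n^{-O(i+1)}$ and $n^{O(i+1)}$, so the theorem applies after scaling.

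Each operation is processed from level $0$ downward, and all resulting changes to $G_{i+1}$ are passed on as one batch. A query $S$ is also issued as $|S|$ requests to every level with $k_i\ge|S|$. If a batch and its requests would take level $i$ beyond $k_i$ operations, we restart that level on the current $G_i$ and then issue the requests. All deeper levels restart with it.

After each batch, transitivity and monotonicity show that $L_{G_i}$ lies between $(1-\eps^2)^i$ and $(1+\eps^2)^i$ times $\SC(G,V(G_i))$. Hence $G_i$ is connected and $L_{G_i}\approx_\eps\SC(G,V(G_i))$. We answer the query with $G_i$, for the first $i$ such that $i=\ell$ or $k_i<|S|$. This graph contains $S$ and has at most $K|S|$ edges.

Let $R_i$ be the number of runs of level $i$, and let $u'=u+\sum_j|S_j|$. A restart caused by overflow at level $i$ is charged to more than $k_i$ operations, and no operation is charged more than twice. So $R_0k_0\le k_0+2u'$. A run of level $i$ sends at most $2d^2k_i$ operations to the next level. Therefore
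\[
R_{i+1}k_{i+1}\le R_ik_{i+1}+4d^2R_ik_i\le5d^2R_ik_i.
\]
Each run takes $k_i\,n^{o(1)}$ time, since $m_i\le Kk_i$. Finally, $(5d^2)^\ell=2^{O(\lambda^{0.9})}=n^{o(1)}$.
\end{proof}

\citet{FGPSW20} show that the limiting NetMF matrix with decay $\theta$, before its entrywise logarithm, is $Z-D^{-1}$, where $Z=(D-\theta A)^{-1}$. Here $D$ and $A$ are the degree and adjacency matrices.

\begin{corollary}\label{cor:emb}
Let $G$ be a fully dynamic simple graph with weights in $[1,n^{O(1)}]$, and let $\eps$ be as in Theorem~\ref{thm:main}. With $(m+n)\,n^{o(1)}$ preprocessing time and $n^{o(1)}$ amortized update time, the following queries can be answered deterministically.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Given $u$ and $v$, return their effective resistance within a factor $1\pm O(\eps)$, in amortized time $n^{o(1)}$.
\item Fix $\theta\in(0,1)$ and suppose that $G$ has no isolated vertices. Given $S$, return in amortized time $|S|\,n^{o(1)}$ a symmetric diagonally dominant matrix $M$ with $|S|\,n^{o(1)}$ nonzero entries such that $(M^{-1})_{S,S}\approx_{O(\eps)}Z_{S,S}$.
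\end{enumerate}
\end{corollary}
\begin{proof}
For (a), add a fixed spanning path with weights $n^{-4}$, merging parallel edges. This makes the graph connected and raises each effective conductance by at most $n^{-3}$. A pair in one component of $G$ has conductance at least $1/n$, so its resistance changes by a factor $1\pm n^{-2}$. Any other pair is recognized by a resistance of at least $n^3$. Call \textsc{Coarsen}$(\{u,v\})$ and run Gaussian elimination on the answer, which has size $n^{o(1)}$.

For (b), multiply the weights by $\theta$ and join each $v$ to a new vertex $z$ with weight $(1-\theta)w(v)$. Deleting the row and column of $z$ from this Laplacian gives $D-\theta A$, and an update to $G$ changes three weights. Call \textsc{Coarsen}$(S\cup\{z\})$ and delete the row and column of $z$ from the answer. The resulting matrix $M$ approximates a Schur complement of $D-\theta A$, whose inverse is the corresponding principal submatrix of $Z$.
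\end{proof}

The guarantee in (b) is spectral. It bounds the error in $Z_{uv}$ by $O(\eps)\sqrt{Z_{uu}Z_{vv}}$, and does not give relative accuracy for very small entries.

\section{Conclusion}

A changing graph can be coarsened onto any set of vertices, with spectral error $o(1)$, in amortized time almost linear in the size of that set. The data structure is deterministic, so the updates and queries may depend on earlier answers in any way. We do not know whether polylogarithmic update time is possible. It would also be useful to maintain dense demand vectors deterministically and to detect the edges whose electrical flow changes, since interior point methods need both operations.

\appendix
\section{Deterministic Static Rounding}\label{app:static}

We prove Lemma~\ref{lem:static} by repeated halving. The main step finds edge signs that are good outside a small set of vertices.

\begin{lemma}\label{lem:sign}
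Consider a multigraph on $n'\le n^{O(1)}$ vertices with degrees at most $d/2$. In deterministic time $n'\,n^{o(1)}$ one can find signs $s_e=\pm1$ and a set $B$ of at most $n'/(4d)$ vertices with the following properties. The columns outside $B$ of the signed adjacency matrix form a matrix of norm at most $\eps^8d$, and $|\sum_{e\ni v}s_e|\le\eps^8d$ for all $v\notin B$.
\end{lemma}

\begin{proof}
Let $r=\lfloor(\log_2\lambda)/100\rfloor$. Name the vertices by distinct strings in $[b]^r$, where $b=2^{\Theta(\lambda/r)}=n^{o(1)}$. Put $t=\lceil8\log b/\log d\rceil$, and let $q=\Theta(\lambda^{0.9})$ be the least power of two with $q\ge(r+4)t$. Let
\[
\kappa=(\eps^8/4)^{q2^{r+1}},\qquad\text{so that}\qquad\lambda^{0.9}\le\log_2(1/\kappa)=O(\lambda^{0.92}).
\]
Let $\Delta=\kappa^{-O(1)}$ be the degree of the $\kappa$-expanders.

Color the edges greedily with elements of the field $\mathbb F_d$, so that each color class is a matching. Let $U_c$ be the signed adjacency matrix of color $c$, and let $S=\frac1d\sum_cU_c$. We treat the signs as variables and build a small polynomial that controls $S$.

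\emph{Walks of length $q$.} Start with the list of all $d$ colors. Replace the list $\log_2q$ times by the concatenations of ordered pairs that are adjacent in a $\kappa$-expander on it. Then add to each string, coordinatewise, each vector of values at $q$ fixed points of a polynomial of degree less than $2t$. This gives $L_0=d^{2t+1}\Delta^{\log_2q}=n^{o(1)}$ strings. Any $2t$ coordinates of a uniform string are independent and uniform.

A \emph{level-$0$ item} is a start vertex together with a string whose colors can be followed from that vertex. Items at all levels are walks, and $\chi_\pi$ denotes the product of the signs along $\pi$. Each vertex will be the start of at most $L_i=L_0\Delta^i$ items of level $i$, and the end of at most $L_i$. Let $M_i(u,v)$ be the sum of $\chi_\pi/L_i$ over the level-$i$ items from $u$ to $v$.

Fix the polynomial. The average of the products of the contractions $U_c$ along the strings then approximates the corresponding power of $S$, and each doubling changes the error from $\delta$ to at most $2\delta+\kappa$. Hence, for all signs,
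\begin{equation}\label{eq:base}
\|M_0-S^q\|\le q\kappa.
\end{equation}

\emph{Joining walks.} The two ends of a level-$i$ item will agree in their first $i$ digits. Group the level-$i$ items by their start vertex and by digit $i+1$ of their end vertex. Put a $\kappa$-expander on each group, and shift the second endpoints of all its ordered edges cyclically, by an amount chosen below. Each resulting pair $(\pi,\pi')$ gives a level-$(i+1)$ item: the reverse of $\pi$ followed by $\pi'$. There are at most $n'b$ groups, and $M_r$ is diagonal.

For a unit vector $x$, put $y_\pi=\chi_\pi\,x(\text{end of }\pi)$, so that $\sum_\pi y_\pi^2\le L_i$. Apply Cauchy--Schwarz over the groups $\Gamma$ with a common start vertex, and then use expansion. For all signs,
\begin{equation}\label{eq:sound}
\|M_ix\|^2\le\frac1{L_i}\sum_\Gamma\frac{(\sum_{\pi\in\Gamma}y_\pi)^2}{|\Gamma|}\le x^\top M_{i+1}x+\kappa.
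\end{equation}

\emph{Choosing the shifts.} The \emph{marked walk} of a level-$0$ item is the item itself, and $(\pi,\pi')$ inherits the marked walk of $\pi$. A level-$0$ item is \emph{spoiled} if at least $3t$ positions of its string carry a repeated color. Such a string has $t$ disjoint pairs of equal coordinates, so these strings form a fraction at most $(q^2/d)^t\le b^{-4}$. An item $(\pi,\pi')$ is spoiled if $\pi$ is spoiled, or if at least $t$ steps of the marked walk of $\pi$ use edges of $\pi'$.

Fix $\pi'$, which has at most $a=q2^r$ edges. Consider the level-$0$ items that use these edges at $t$ given positions. At most $L_0(a/d)^t$ strings are possible. For each string, the item is determined by its vertex at the first given position, for which there are at most $2a$ choices. So at most $2a(qa/d)^tL_0\le b^{-4}L_0$ level-$0$ items have $t$ or more steps on edges of $\pi'$. Each is the marked walk of exactly $\Delta^i$ level-$i$ items.

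Under a uniformly random shift, each ordered pair of a group $\Gamma$ occurs $\Delta/|\Gamma|$ times in expectation. So some shift creates at most $b^{-4}L_{i+1}$ newly spoiled items in $\Gamma$. We find it by trying all shifts, which is affordable since $|\Gamma|\le L_r=n^{o(1)}$. The number of spoiled items at level $r$ is then at most $n'L_r(b^{-4}+rb^{-3})\le\kappa n'L_r$.

Since $q>3t+rt$, every unspoiled level-$r$ item uses some edge exactly once. For independent uniform signs, it follows that $\mathbb E\operatorname{tr}M_r\le\kappa n'$.

\emph{Choosing the signs.} By \eqref{eq:sound}, $M_r(v,v)\ge-\kappa$ for all signs. So every summand of
\[
\Psi=\sum_v\left[\frac{M_r(v,v)+\kappa}{\sqrt\kappa}+\Big(\frac{\sum_{e\ni v}s_e}{\eps^8d}\Big)^4\right]
\]
is nonnegative, and $\mathbb E\Psi\le n'(2\sqrt\kappa+3\eps^{-32}d^{-2})\le n'/(4d)$. The polynomial $\Psi$ is explicit, with $n'\,n^{o(1)}$ monomials of polylogarithmic degree. The method of conditional expectations therefore finds signs with $\Psi\le n'/(4d)$ in the stated time. Let $B$ be the set of vertices whose summand exceeds $1$. The bounds on $|B|$ and on the signed degrees follow.

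Let $x$ be a unit vector that vanishes on $B$. Then $\|M_rx\|\le\sqrt\kappa$. Induction with \eqref{eq:sound} gives $\|M_{r-j}x\|\le2\kappa^{2^{-j-1}}$. By \eqref{eq:base}, $\|S^qx\|\le(q+2)(\eps^8/4)^q\le\eps^{8q}$. Since $S$ is symmetric, Jensen's inequality gives $\|Sx\|\le\|S^qx\|^{1/q}\le\eps^8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:static}]
First suppose that the degrees are at most $d/2$. Drop isolated vertices, so that $n'\le2|Y|$, and apply Lemma~\ref{lem:sign}. Remove the vertices of $B$. Then repeatedly remove any vertex whose signed degree has changed by at least $\lambda^2\eps^8d$. By Lemma~\ref{lem:prefix}, applied to the rows outside $B$, at most half of all removals are of this second kind. So at most $2|B|$ vertices are removed, and with them at most $|B|d\le|Y|/2$ edges.

The signed Laplacian of the remaining edges has norm $O(\lambda^2\eps^8d)$. Keep their signs and repeat on the removed edges. After $O(\lambda)$ rounds all edges have signs, and $\|\sum_es_eL_e\|=O(\lambda^3\eps^8d)$, where $L_e$ is the Laplacian of $e$.

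If the degrees are at most $D'$, where $D'\ge d$, split each vertex into at most $3D'/d$ copies of degree at most $d/2$. Signing the split graph gives $\|\sum_es_eL_e\|=O(\lambda^3\eps^8D')$ in the original graph. Keep the smaller sign class and double its weight. This at least halves the number of edges and changes the Laplacian by $\pm\sum_es_eL_e$.

After $j$ halvings all weights equal $2^j$. As long as the accumulated error is at most $D$, the unweighted degrees are at most $D'=2D/2^j$. We continue while $D'\ge d$. Each halving adds error $O(\lambda^3\eps^8D)$, so the total error is $O(\lambda^4\eps^8D)\le\eps^7D$. At the end $2^j>2D/d$, and at most $|Y|\,d/D$ edges remain.
\end{proof}

\end{document}
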